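# Short Proofs for Spatial Spectrum Access Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Huang showed that a distributed learning algorithm converges to an approximate Nash equilibrium of any spatial spectrum access game. Their result assumes bounded unbiased estimation noise, the usual conditions on the smoothing factors, and a temperature $\gamma$ with $\gamma V\Delta<1/2$. Here $V$ bounds the throughputs and $\Delta$ is the largest number of interferers of a user. We give a short, self-contained proof that needs only $\gamma V\sqrt{\Delta}<2$. One covariance bound gives a contraction, and one change of variable cancels the noise. No differential equation, stochastic approximation theorem or convex duality is used. For every odd $\Delta$, the fixed point of the algorithm can fail to be unique once $\gamma V\sqrt\Delta\ge 6$. We also show that two passes of best responses produce a pure Nash equilibrium on directed acyclic graphs and, under the congestion property, on directed forests.

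## I. Introduction

Secondary users in a cognitive radio network compete for idle channels, but each competes only with the users whose signals reach it. Chen and Huang in [1] modeled this situation as a spatial spectrum access game on a directed interference graph.

A central question is whether users can reach an equilibrium when each sees only noisy estimates of its own throughput. The main theorem of [1], stated there in three parts (Lemma 3 and Theorems 9 and 10), gives an answer for every interference graph. At a small enough temperature, the map from perceptions to expected throughputs is a contraction, the learning algorithm converges to its fixed point, and the limiting strategies form an approximate Nash equilibrium.

The closest earlier work is that of Cominetti *et al.* in [2], who analyzed the same update rule for finite games. Chen and Huang adapted their contraction argument, which changes one user's strategy at a time, and then appealed to stochastic approximation theory. Bravo in [3] treated a variant of the rule through a limiting differential equation and Benaïm's theory of chain transitive sets [4]. Tsitsiklis in [5] gave another route from contraction to convergence, by induction over shrinking boxes. Among recent elementary treatments, Belomestny *et al.* in [6] proved convergence of Q-learning by controlling weighted sums of the noise, and Chandak in [7] obtained a one-step inequality by subtracting an averaged noise sequence. Contraction is an input to these arguments, so for the present game it needs a separate proof.

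Temperature conditions have also been studied for related deterministic dynamics. Hussain *et al.* in [8] gave a condition in terms of the number of neighbors for games with pairwise interactions. Wang in [9] used the covariance form of the softmax derivative to find a spectral threshold for affine payoffs. The throughputs considered here need not be pairwise or affine.

Our approach is to vary the strategies of all interferers at once and to stay in discrete time throughout. The contributions are the following.

- *A short proof of the main theorem*: Under bounded, conditionally unbiased noise and the smoothing conditions of [1], we prove almost sure convergence to an approximate Nash equilibrium, with the same gap as in [1]. Beyond elementary inequalities, we use only Banach's fixed point theorem and the convergence of $L^2$-bounded martingales.
- *A wider range of temperatures*: The proof replaces the condition $\gamma V\Delta<1/2$ of [1] by $\gamma V\sqrt\Delta<2$. For odd $\Delta$, this is within a factor of three of the best possible condition of this form for uniqueness of the fixed point.
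- *Pure equilibria in two passes*: One direct argument recovers the existence results of [1] for directed acyclic graphs and, under the congestion property, for directed trees and forests.

The individual tools are classical. The covariance formula is the score-function identity (see, e.g., [10]). The Cauchy–Schwarz step is the one that bounds the total influence of a monotone Boolean function [11]. The change of variable is the perturbed-state device of stochastic approximation [12]. What we add is the observation that together they prove the whole theorem. To our knowledge, the square-root condition is new for this algorithm. We do not revisit the results of [1] on undirected graphs, the price of anarchy or physical interference.

## II. System Model

We follow the model of [1]. There is a set of users $\mathcal N=\{1,\dots,N\}$, a set of channels $\mathcal M=\{1,\dots,M\}$, and a directed **interference graph** on $\mathcal N$ without loops. An edge $(i,n)$ means that user $i$ interferes with user $n$, and both $(i,n)$ and $(n,i)$ may be present. Let $\mathcal N_n$ be the set of users that interfere with $n$.

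In the **spatial spectrum access game**, each user $n$ selects a channel $a_n$ and receives the throughput
$$
U_n(\boldsymbol a)=\theta_{a_n}B^n_{a_n}\,g_n\big(\{i\in\mathcal N_n:a_i=a_n\}\big).
$$
Here $\theta_m\in[0,1]$ is the idle probability of channel $m$, $B^n_m\ge0$ is a mean data rate, and $g_n(S)\in[0,1]$ is the probability that $n$ wins the channel against the set $S$ of contenders. We write
$$
V=\max_{m,n}\theta_mB^n_m,\qquad \Delta=\max_n|\mathcal N_n|.
$$
For a profile $\boldsymbol\sigma$ of independent mixed strategies, $U_n(\boldsymbol\sigma)$ denotes the expected throughput.

**Definition 1 (Approximate Nash Equilibrium).** A profile $\boldsymbol\sigma$ is a $\delta$-approximate Nash equilibrium if no user can raise its expected throughput by more than $\delta$ by changing only its own strategy. A channel profile $\boldsymbol a$ with this property for $\delta=0$ is a pure Nash equilibrium.

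Throughout, $\|\cdot\|$ is the maximum norm.

## III. Distributed Learning for Spatial Spectrum Access Games

### A. Distributed Learning Algorithm

The algorithm of [1] maintains **perceptions** $\boldsymbol P=(P^n_m)\in\mathbb R^{N\times M}$. For a temperature $\gamma>0$, they determine the mixed strategies
$$
\sigma^n_m(\boldsymbol P)=\frac{e^{\gamma P^n_m}}{\sum_{k}e^{\gamma P^n_k}}. \tag{1}
$$
We allow any deterministic starting point $\boldsymbol P(0)$. Let $\mathcal F_T$ be the history before period $T$. Each period $T=0,1,\dots$ has three stages.

- *Channel selection*: Given $\mathcal F_T$, the users draw their channels $a_n(T)$ independently according to $\boldsymbol\sigma(\boldsymbol P(T))$.
- *Throughput estimation*: User $n$ observes $\tilde U_n(T)=U_n(\boldsymbol a(T))+w_n(T)$. We assume that $|w_n(T)|\le W$ for a constant $W$, and that $E[w_n(T)\mid\mathcal F_T,\boldsymbol a(T)]=0$. This covers fresh draws from the zero-mean densities of bounded support used in [1].
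- *Perception update*: With a deterministic smoothing factor $\mu_T\in(0,1)$,
$$
P^n_m(T+1)=P^n_m(T)+\mu_T\,I_{\{a_n(T)=m\}}\big(\tilde U_n(T)-P^n_m(T)\big). \tag{2}
$$

### B. Convergence of the Algorithm

Let $Q^n_m(\boldsymbol P)=E[U_n(m,a_{-n})]$ be the expected throughput of user $n$ on channel $m$ when the other users follow $\boldsymbol\sigma(\boldsymbol P)$. We first bound the sensitivity of the map $Q=(Q^n_m)$.

**Lemma 1.** *For all $\boldsymbol P,\boldsymbol H\in\mathbb R^{N\times M}$,*
$$
\|Q(\boldsymbol P+\boldsymbol H)-Q(\boldsymbol P)\|\le L\|\boldsymbol H\|,\qquad L=\tfrac12\gamma V\sqrt\Delta .
$$

See Appendix A for the proof. Along a line in perception space, the derivative of $Q^n_m$ is $\gamma$ times the covariance of the throughput with a sum of at most $\Delta$ independent terms. This one fact replaces three steps of [1]: the expansion over sets of contenders, the telescoping over users, and the separate Lipschitz estimate for (1). It also explains the square root, since variances add.

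**Theorem 1.** *Consider the algorithm of Section III-A in any spatial spectrum access game. Suppose that*
$$
\gamma V\sqrt\Delta<2,\qquad \sum_T\mu_T=\infty,\qquad\sum_T\mu_T^2<\infty .
$$
*Then $Q$ has a unique fixed point $\boldsymbol P^*$, and $\boldsymbol P(T)\to\boldsymbol P^*$ almost surely.*

See Appendix B for the proof. The idea is to add all the future noise to the current error. The corrected error obeys a one-step inequality on each sample path, although the coordinates are updated at different random rates. We therefore need no limiting dynamics, shrinking boxes, auxiliary noise recursion or count of visits to each channel.

We next describe the limit.

**Theorem 2.** *For any $\gamma>0$ and any fixed point $\boldsymbol P^*$ of $Q$, the profile $\boldsymbol\sigma^*=\boldsymbol\sigma(\boldsymbol P^*)$ is a $\delta$-approximate Nash equilibrium with*
$$
\delta=\max_{n}\Big\{-\frac1\gamma\sum_m\sigma^{n*}_m\ln\sigma^{n*}_m\Big\}\le\frac{\ln M}{\gamma}.
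$$

See Appendix C for the proof. It takes logarithms in (1), in place of the regularized optimization problem solved in [1].

Since $\sqrt\Delta\le\Delta$, the hypothesis $\gamma V\Delta<1/2$ of [1] implies ours. Hence Lemma 1 and Theorems 1 and 2 contain Lemma 3 and Theorems 9 and 10 of [1] in full.

### C. Range of the Temperature

The next result is not needed above. It shows that the short argument finds the right dependence on $\Delta$ for uniqueness.

**Theorem 3.** *Let $\Delta$ be odd, and let $\gamma,V>0$ satisfy $\gamma V\sqrt\Delta\ge6$. There is a spatial spectrum access game with two channels and these values of $V$ and $\Delta$ in which $Q$ has more than one fixed point.*

See Appendix D for the proof. The example is built from the majority function, which is also extremal for the influence bound in [11].

## IV. Existence of Pure Nash Equilibria

We now turn to the existence results of [1] for directed graphs.

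**Definition 2 (Congestion Property [1]).** User $n$ has the congestion property if $g_n(S)\ge g_n(S')$ whenever $S\subseteq S'\subseteq\mathcal N_n$.

Two users are *adjacent* if at least one interferes with the other. The graph is a *directed forest* if this adjacency relation forms a forest.

Bilò *et al.* in [13] treated acyclic graphs with linear costs. Ahmad *et al.* in [14] treated undirected trees by adding a leaf, modifying its neighbor's payoff, and solving the smaller game again. Southwell *et al.* in [15] and Chen and Huang in [1] extended this induction to directed trees. The procedure below rests on the same monotonicity idea but needs no modified games. Its two passes resemble those of Kearns *et al.* in [16], with a single channel stored per user instead of a table.

A *best channel* for a user is one that maximizes its throughput against the users currently present. An absent user occupies no channel.

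1. *First pass*: Start with all users absent. For $n=N,\dots,1$, user $n$ joins on a best channel.
2. *Second pass*: For $n=1,\dots,N$, user $n$ switches to a best channel unless it is already on one.

**Theorem 4.** *Suppose that the users are numbered so that each user $n$ satisfies at least one of the following:*

*(a) $n$ interferes with no user $i<n$;*

*(b) $n$ is adjacent to exactly one user $p<n$, and both $n$ and $p$ have the congestion property.*

*Then the two passes end at a pure Nash equilibrium.*

See Appendix E for the proof. In a directed acyclic graph, a topological order gives (a) for every user. In a directed forest, root each tree and number parents before children. The roots then satisfy (a), and under the congestion property all other users satisfy (b). This recovers Corollaries 1–3 of [1].

**Corollary 1.** *A spatial spectrum access game has a pure Nash equilibrium if its graph is a directed acyclic graph, or if its graph is a directed forest and all users have the congestion property. In both cases, $2N$ best response computations find one.*

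## V. Conclusion

We have reduced the learning theorem for spatial spectrum access games to a covariance bound, a change of variable and a logarithm, while weakening its temperature condition to $\gamma V\sqrt\Delta<2$. These three proofs use only that each payoff lies in $[0,V]$ and depends on at most $\Delta$ other users. They therefore apply to any graphical game with a common finite action set and these two properties. The exact constant in the uniqueness threshold is left for future work.

## Appendix

### A. Proof of Lemma 1

Fix $n$ and $m$, and put
$$
u=U_n(m,a_{-n}),\qquad X=\sum_{i\in\mathcal N_n}H^i_{a_i}.
$$
Both depend only on $(a_i)_{i\in\mathcal N_n}$. Let the subscript $s$ indicate that these channels are drawn independently according to $\boldsymbol\sigma(\boldsymbol P+s\boldsymbol H)$. By (1), their joint law at $s$ is proportional to $e^{s\gamma X}$ times their law at $0$. Therefore
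$$
\frac{d}{ds}Q^n_m(\boldsymbol P+s\boldsymbol H)=\frac{d}{ds}\,\frac{E_0[u\,e^{s\gamma X}]}{E_0[e^{s\gamma X}]}=\gamma\operatorname{Cov}_s(u,X).
$$
Since $|u-V/2|\le V/2$, we have $\operatorname{Var}_s u\le V^2/4$. By independence, $\operatorname{Var}_sX\le\Delta\|\boldsymbol H\|^2$. By Cauchy–Schwarz, the derivative is at most $L\|\boldsymbol H\|$ in absolute value. Integrating over $s\in[0,1]$ proves the lemma. ∎

### B. Proof of Theorem 1

Since $L<1$, Lemma 1 and Banach's theorem give a unique fixed point $\boldsymbol P^*$.

Each update (2) is a convex combination, so $\|\boldsymbol P(T)\|\le C:=\max\{\|\boldsymbol P(0)\|,V+W\}$. Hence
$$
\sigma^n_m(T):=\sigma^n_m(\boldsymbol P(T))\ge\varepsilon:=e^{-2\gamma C}/M .
$$

Split the increment in (2) into its conditional mean given $\mathcal F_T$ and a remainder:
$$
P^n_m(T+1)=P^n_m(T)+\mu_T\sigma^n_m(T)\big(Q^n_m(\boldsymbol P(T))-P^n_m(T)\big)+\mu_T\xi^n_m(T). \tag{3}
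$$
The $\xi^n_m(T)$ are martingale differences bounded by $4C$. As $\sum_T\mu_T^2<\infty$, the partial sums of $\sum_T\mu_T\xi^n_m(T)$ form an $L^2$-bounded martingale, which converges almost surely. Fix a sample path on which all these series converge, and define
$$
\boldsymbol R(T)=\sum_{t\ge T}\mu_t\boldsymbol\xi(t),\qquad \boldsymbol Y(T)=\boldsymbol P(T)-\boldsymbol P^*+\boldsymbol R(T).
$$
Then $\boldsymbol R(T)\to0$, so it suffices to show that $\boldsymbol Y(T)\to0$.

Because $\boldsymbol R(T+1)=\boldsymbol R(T)-\mu_T\boldsymbol\xi(T)$, the noise term in (3) cancels:
$$
Y^n_m(T+1)=\big(1-\mu_T\sigma^n_m(T)\big)Y^n_m(T)+\mu_T\sigma^n_m(T)\big[Q^n_m(\boldsymbol P(T))-P^{n*}_m+R^n_m(T)\big].
$$
By Lemma 1, the bracket has absolute value at most
$$
L\|\boldsymbol P(T)-\boldsymbol P^*\|+\|\boldsymbol R(T)\|\le L\|\boldsymbol Y(T)\|+2\|\boldsymbol R(T)\|.
$$
Put $c=\varepsilon(1-L)\in(0,1]$. Since $\varepsilon\le\sigma^n_m(T)\le1$, we obtain
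$$
\|\boldsymbol Y(T+1)\|\le(1-c\mu_T)\|\boldsymbol Y(T)\|+2\mu_T\|\boldsymbol R(T)\|.
$$

Let $\eta>0$. For all large $T$ we have $2\|\boldsymbol R(T)\|\le c\eta$, and so
$$
\|\boldsymbol Y(T+1)\|-\eta\le(1-c\mu_T)\big(\|\boldsymbol Y(T)\|-\eta\big).
$$
The factors $1-c\mu_T$ are positive, and their product tends to $0$ because $\sum_T\mu_T=\infty$. Thus $\limsup_T\|\boldsymbol Y(T)\|\le\eta$ for every $\eta>0$. ∎

### C. Proof of Theorem 2

Against $\boldsymbol\sigma^*_{-n}$, channel $m$ gives user $n$ the expected throughput $Q^n_m(\boldsymbol P^*)=P^{n*}_m$. The largest gain available to $n$ is therefore $\sum_m\sigma^{n*}_m(\max_kP^{n*}_k-P^{n*}_m)$. By (1),
$$
\max_kP^{n*}_k-P^{n*}_m=\frac1\gamma\ln\frac{\max_k\sigma^{n*}_k}{\sigma^{n*}_m}\le-\frac1\gamma\ln\sigma^{n*}_m ,
$$
so this gain is at most $\delta$. Finally, a distribution on $M$ points has entropy at most $\ln M$. ∎

### D. Proof of Theorem 3

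Write $\Delta=2k+1$. Take the complete bipartite graph with $\Delta$ users on each side and edges in both directions. Let $\theta_mB^n_m=V$ for both channels. Let $g_n(S)=3/4$ if $|S|\le k$, and $g_n(S)=1/4$ otherwise.

For $x\in\mathbb R$, let $\boldsymbol P_x$ give the perceptions $\big(\frac{V+x}2,\frac{V-x}2\big)$ to the left users and the reversed pair to the right users. A left user then selects channel 1, and a right user channel 2, with probability $p(x)=1/(1+e^{-\gamma x})$.

Put $\phi(p)=\Pr\{\operatorname{Bin}(\Delta,p)>k\}$. A left user expects $V/4+V\phi(p(x))/2$ on channel 1 and $3V/4-V\phi(p(x))/2$ on channel 2. For a right user the two values are reversed. Hence
$$
Q(\boldsymbol P_x)=\boldsymbol P_{F(x)},\qquad F(x)=V\big(\phi(p(x))-\tfrac12\big).
$$

We have $F(0)=0$, $p'(0)=\gamma/4$ and $\phi'(1/2)=\Delta\binom{2k}{k}4^{-k}$. Induction on $k$ gives $\binom{2k}k4^{-k}\ge(4k+1)^{-1/2}\ge(2\Delta)^{-1/2}$, so
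$$
F'(0)\ge\frac{\gamma V\sqrt\Delta}{4\sqrt2}>1 .
$$
Since $F$ is continuous and bounded, it also has a fixed point $x>0$. Both $\boldsymbol P_0$ and $\boldsymbol P_x$ are fixed points of $Q$. ∎

### E. Proof of Theorem 4

For a user with the congestion property, a best channel $m$ remains best when

(i) an absent user joins a channel other than $m$, or

(ii) another user moves from $m$ to a different channel.

In both cases the throughput on $m$ does not fall, and the throughput on no other channel rises.

We show by induction that, after the turn of $n$ in the second pass, users $1,\dots,n$ are all on best channels. This is clear for $n$ itself, so we need only check that a switch by $n$ leaves the earlier users on best channels.

Under (a), their throughputs do not depend on $a_n$. Under (b), only $p$ can be affected. The users after $n$ have not moved since $n$ joined, so the only change among the users adjacent to $n$ is that $p$ is now present. By (i), user $n$ switches only if $p$ is on its channel. Any switch is therefore a move away from the channel of $p$, and by (ii) user $p$ remains on a best channel.

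Taking $n=N$ proves the theorem. ∎
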